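\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Eall}{\mathcal{E}_{all}}
\newcommand{\Eava}{\mathcal{E}_{avail}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Vsup}{\mathcal{V}^{\mathrm{sup}}}
\newcommand{\Iinf}{\mathcal{I}^{\mathrm{inf}}}
\newcommand{\Sph}{\mathcal{S}^{d-1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{A Short Proof of the Out-of-Distribution Generalization Bound, with the Optimal Exponent}}
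\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods for out-of-distribution (OOD) generalization look for features whose distribution changes little between training domains. The main theorem of Ye et al.\ \cite{ye} supports this practice. For $d$ features with regularity of order $\alpha$, it bounds the OOD error by $O(\eps^{\alpha^2/(\alpha+d)^2})$, where $\eps$ is the expansion function evaluated at the variation of the features. We give a half-page proof of this theorem. It applies Plancherel's identity once, and then applies one elementary estimate to a function and to its Fourier transform. Under the same hypotheses, the proof gives the stronger bound $O(\eps^{\alpha/(\alpha+d)})$, with an explicit constant that does not involve $d$. A separate example shows that this exponent is the best possible for every $d\ge2$.
\end{abstract}

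\tableofcontents

\section{Introduction}\label{sec:intro}

A classifier is often used on data whose distribution differs from anything it met in training. Out-of-distribution (OOD) generalization models this situation with two sets of domains: the learner sees a set $\Eava$ and is judged on a larger set $\Eall$. A common strategy is to learn features that behave alike on all of $\Eava$ \cite{irm,ganin}.

Ye, Xie, Cai, Li, Li and Wang \cite{ye} gave this strategy a quantitative guarantee, on which later algorithms have relied \cite{hypo}. They assume that an \emph{expansion function} limits how much the variation of an informative scalar feature can grow from $\Eava$ to $\Eall$. Their main theorem \cite[Theorem~4.1]{ye} then bounds the OOD error of an arbitrary classifier built on $d$ features. The difficulty is that the assumption concerns one-dimensional projections, while the classifier sees the joint distribution.

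The proof in \cite{ye} truncates in space, applies Fourier inversion, and truncates again in frequency. It treats the remaining integral with polar coordinates, the Radon transform and the projection theorem, and finally balances three error terms in two radii. The shortest alternative we know in the literature is an argument of R\'asonyi \cite{rasonyi}, written for another purpose, which adapts to this setting and needs no Radon transform. It still passes through inversion, a pointwise bound on the densities, and two successive truncations at different radii. In both arguments each truncation raises the error to the power $\alpha/(\alpha+d)$, so the final exponent is the square of this number.

We split the difference $u$ of two densities according to its \emph{height}. If $|\hat u|\le\eps$, Plancherel's identity gives in one line
\[
\int|u|\ \le\ \int\min(|u|,\eps)+\int\min(|\hat u|,\eps).
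\]
The two terms on the right have the same form. So do the two regularity hypotheses of \cite{ye}, which bound the $\alpha$-th moments of $|u|$ and of $|\hat u|$. A single estimate therefore handles both terms and finishes the proof.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the main theorem of \cite{ye} at full strength, with Plancherel's identity as the only quoted theorem. The proof has one radius. It needs no Radon transform, no pointwise bound on densities and no smoothing kernel.
\item The same lines improve the exponent from $\alpha^2/(\alpha+d)^2$ to $\alpha/(\alpha+d)$ and give an explicit constant.
\item As a supplement, we show that no larger exponent is possible when $d\ge2$. The proof of the main theorem does not use this result.
\end{itemize}

Sections~\ref{sec:prelim} and~\ref{sec:framework} fix notation and recall the framework. Section~\ref{sec:bound} contains the main theorem, its complete proof, and the statement of the lower bound. Section~\ref{sec:related} traces the ingredients to earlier work, and Section~\ref{sec:conclusion} concludes. The lower bound is proved in the appendix.

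\section{Preliminary}\label{sec:prelim}

We work in the setting of \cite{ye}. The label set is $\mathcal Y=\{1,\dots,K\}$, and $\Eava\subseteq\Eall$. Each domain $e$ has an input-label pair $(X^e,Y^e)$, with $Y^e$ uniform on $\mathcal Y$. A \emph{feature} is an element of a given set $\Phi$ of real functions of the input. A classifier is a composition $f=g\circ h$, where $h=(\phi_1,\dots,\phi_d)^\top$ consists of features and $g:\R^d\to\R^K$ is measurable. We write $\Pbb(\phi^e|y)$ and $\Pbb(h^e|y)$ for the laws of $\phi(X^e)$ and $h(X^e)$ given $Y^e=y$. For a loss $\ell$ with values in $[0,C]$, the worst-domain loss and the OOD generalization error are
\[
\mathcal L(\Ecal,f)=\sup_{e\in\Ecal}\E\big[\ell(f(X^e),Y^e)\big],
\qquad
\err(f)=\mathcal L(\Eall,f)-\mathcal L(\Eava,f).
\]

Throughout, $\rho$ is the total variation distance. For laws with densities $p$ and $q$ it equals $\frac12\int|p-q|=\int(p-q)_+$. In particular,
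\begin{equation}\label{eq:tv}
\Big|\int\psi\,(p-q)\Big|\le2\rho(p,q)\ \text{ if }|\psi|\le1,
\qquad
\int\psi\,(p-q)\le C\rho(p,q)\ \text{ if }0\le\psi\le C,
\end{equation}
where $\psi$ may be complex in the first inequality.

We write $|x|$ for the Euclidean norm and $\Sph$ for the unit sphere of $\R^d$. The unit ball has volume less than $6$ in every dimension (the maximum is $8\pi^2/15$, at $d=5$). The Fourier transform is $\hat u(t)=\int e^{i\langle t,x\rangle}u(x)\dd x$, so the transform of a density is its characteristic function. Plancherel's identity states that
\begin{equation}\label{eq:plancherel}
\int|u|^2=(2\pi)^{-d}\int|\hat u|^2\qquad\text{for }u\in L^1(\R^d)\cap L^2(\R^d).
\end{equation}

\section{Framework of OOD Generalization}\label{sec:framework}

All notions in this section are due to Ye et al.\ \cite{ye}. The first two measure how a scalar feature reacts to a change of domain and to a change of label.

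\begin{definition}[Variation and Informativeness]
For a feature $\phi$ and a set of domains $\Ecal$, let
\begin{align*}
\Vcal(\phi,\Ecal)&=\max_{y\in\mathcal Y}\ \sup_{e,e'\in\Ecal}\rho\big(\Pbb(\phi^e|y),\Pbb(\phi^{e'}|y)\big),\\
\Ical(\phi,\Ecal)&=\frac1{K(K-1)}\sum_{y\ne y'}\ \inf_{e\in\Ecal}\rho\big(\Pbb(\phi^e|y),\Pbb(\phi^e|y')\big).
\end{align*}
\end{definition}

\begin{definition}[Expansion Function]
An expansion function is a nondecreasing map $s:[0,\infty)\to[0,\infty]$ with $s(x)\ge x$ for all $x$ and $s(0^+)=s(0)=0$.
\end{definition}

\begin{definition}[Learnability]
Let $s$ be an expansion function and $\delta\ge0$. The pair $(\Eava,\Eall)$ is $(s,\delta)$-learnable if
\[
\Vcal(\phi,\Eall)\le s\big(\Vcal(\phi,\Eava)\big)
\quad\text{whenever }\phi\in\Phi\text{ and }\Ical(\phi,\Eava)\ge\delta .
\]
\end{definition}

As in \cite{ye}, each projection $\beta^\top h$ with $\beta\in\Sph$ counts as a feature, and $h$ is measured by its worst projections:
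\[
\Vsup(h,\Eava)=\sup_{\beta\in\Sph}\Vcal(\beta^\top h,\Eava),
\qquad
\Iinf(h,\Eava)=\inf_{\beta\in\Sph}\Ical(\beta^\top h,\Eava).
\]

\section{Generalization Bound}\label{sec:bound}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $f=g\circ h$ and $\alpha,M_1,M_2>0$. Suppose that for all $e\in\Eall$ and $y\in\mathcal Y$, the law $\Pbb(h^e|y)$ has a density $p_{e,y}\in L^2(\R^d)$ with
\begin{equation}\label{eq:reg}
\int p_{e,y}(x)\,|x|^\alpha\dd x\le M_1,
\qquad
\int|\hat p_{e,y}(t)|\,|t|^\alpha\dd t\le M_2 .
\end{equation}
Suppose also that $(\Eava,\Eall)$ is $\big(s,\Iinf(h,\Eava)\big)$-learnable. Then, with $\theta=\alpha/(\alpha+d)$,
\begin{equation}\label{eq:main}
\err(f)\le C\,(12+M_1+M_2)\;s\big(\Vsup(h,\Eava)\big)^{\theta}.
\end{equation}
\end{theorem}

\paragraph{Discussion.}
Theorem~4.1 of \cite{ye} assumes \eqref{eq:reg} for the whole hypothesis class, hence for $f$. It asserts the bound with exponent $\theta^2$ and a constant depending on $d,C,\alpha,M_1,M_2$. This follows at once from \eqref{eq:main}. Indeed, put $a=s(\Vsup(h,\Eava))$. If $a\le1$, then $a^\theta\le a^{\theta^2}$. If $a>1$, then $\err(f)\le C\le Ca^{\theta^2}$.

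\paragraph{Proof of Theorem~\ref{thm:main}.}
We may assume that $s(\Vsup(h,\Eava))$ is finite. Let $\eps$ be any larger number. Fix $e,e'\in\Eall$ and $y\in\mathcal Y$, and put $u=\frac12(p_{e,y}-p_{e',y})$.

\medskip\noindent\textbf{Step 1.}
Every projection $\beta^\top h$ has informativeness at least $\Iinf(h,\Eava)$. Learnability and the monotonicity of $s$ therefore give $\Vcal(\beta^\top h,\Eall)\le\eps$. Any $t\in\R^d$ can be written as $r\beta$ with $\beta\in\Sph$, and then $e^{i\langle t,h\rangle}$ is a function of $\beta^\top h$ of modulus one. Applying \eqref{eq:tv} to the two laws of $\beta^\top h$, we get
\[
|\hat u(t)|\le\eps\qquad\text{for all }t\in\R^d .
\]

\noindent\textbf{Step 2.}
We have $|u|=\min(|u|,\eps)$ where $|u|\le\eps$, and $|u|\le|u|^2/\eps$ elsewhere. By Step~1, $|\hat u|^2/\eps\le\min(|\hat u|,\eps)$. Since $\int|u|^2\le\int|\hat u|^2$ by \eqref{eq:plancherel},
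\begin{equation}\label{eq:key}
\int|u|\ \le\ \int\min(|u|,\eps)+\frac1\eps\int|u|^2\ \le\ \int\min(|u|,\eps)+\int\min(|\hat u|,\eps).
\end{equation}

\noindent\textbf{Step 3.}
Let $R=\eps^{-1/(\alpha+d)}$, so that $\eps R^d=R^{-\alpha}=\eps^\theta$. For any measurable $v$, the function $\min(|v(x)|,\eps)$ is at most $\eps$ on the ball $|x|\le R$, and at most $|v(x)|\,|x|^\alpha R^{-\alpha}$ outside it. Hence
\begin{equation}\label{eq:markov}
\int\min(|v|,\eps)\le\Big(6+\int|v(x)|\,|x|^\alpha\dd x\Big)\eps^\theta .
\end{equation}
Take $v=u$ and $v=\hat u$. By \eqref{eq:key} and \eqref{eq:reg},
\[
\rho(p_{e,y},p_{e',y})=\int|u|\le(12+M_1+M_2)\,\eps^\theta .
\]
Now apply \eqref{eq:tv} to $\psi=\ell(g(\cdot),y)$ and average over the label, whose law is the same in all domains. The expected losses of $f$ on any two domains differ by at most $C(12+M_1+M_2)\eps^\theta$, so this number bounds $\err(f)$. Letting $\eps$ decrease to $s(\Vsup(h,\Eava))$ proves \eqref{eq:main}. \qed

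\medskip
It is natural to ask whether a longer argument could give a better exponent. For $d=1$ there is nothing to project, and \eqref{eq:tv} gives a linear bound directly. In every other dimension the answer is no.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d\ge2$ and $\alpha>0$, and take the $0$-$1$ loss and $s(x)=x$. There are $M_1,M_2,c>0$, depending only on $d$ and $\alpha$, with the following property. For a sequence of positive numbers $\eps_n\to0$, there are binary OOD problems and classifiers $f_n=g_n\circ h$ that satisfy the hypotheses of Theorem~\ref{thm:main} and have
\[
\Vsup(h,\Eava)=\eps_n,
\qquad
\err(f_n)\ge\frac{c\,\eps_n^{\alpha/(\alpha+d)}}{\sqrt{\log(1/\eps_n)}} .
\]
\end{theorem}

The proof is in Section~\ref{sec:appendix}. The top models $g_n$ are nonlinear and are chosen to make the error large. Thus the result is consistent with the linear rate that \cite[Theorem~4.2]{ye} gives for linear top models.

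\section{More Related Works}\label{sec:related}

Passing from projections to characteristic functions, as in Step~1, is the device of Cram\'er and Wold \cite{cw}. Bobkov and G\"otze \cite[Lemma~4.2]{bg} use the same quantitative form for the Wasserstein distance. They combine it with truncation, smoothing and Plancherel's identity to compare that distance with its max-sliced version. Zighem \cite[Remark~3.5]{zighem} gives a direct Plancherel argument for smoothed measures on a ball. For total variation, Zaitsev \cite{zaitsev} showed that no comparison with projections holds without some regularity assumption.

The closest analytic result we know is that of R\'asonyi \cite[Lemma~2.2 and Remark~2.6]{rasonyi}. For laws with bounded $\delta$-th moments and $|\hat p(t)|=O((1+|t|)^{-d-\gamma})$, he bounds total variation by a multiple of $\sup|\hat p-\hat q|$ raised to the power $\frac{\gamma}{\gamma+d}\cdot\frac{\delta}{\delta+d}$. His proof uses the decay only through the tail integral of $|\hat p|$, so after Step~1 it recovers the exponent $\theta^2$ of \cite{ye}.

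Going through $L^2$ rather than $L^\infty$ is also an established idea. Carlen, Gabetta and Toscani \cite{cgt} chain two interpolation inequalities. One bounds the $L^1$ norm by the $L^2$ norm and a moment, and the other bounds the $L^2$ norm by a Fourier distance and a Sobolev norm. A chain of this kind, adapted to \eqref{eq:reg}, can also reach the exponent $\theta$. Splitting a function by height is standard in real interpolation, and splitting an integral at a ball, as in \eqref{eq:markov}, is familiar from the proof of Nash's inequality \cite{nash}. We claim none of these tools. The simplification lies in \eqref{eq:key}, which replaces a chain of two different estimates by a sum of two copies of one.

For the max-sliced Wasserstein distance, sharp exponents were established by Niles-Weed and Shkrob \cite{nws} and by Zighem \cite{zighem}. Their examples spread a perturbation over many directions, so that each projection sees little of it. The example for Theorem~\ref{thm:lower} works on the same principle. We build it from eigenfunctions of the Fourier transform in order to meet both conditions in \eqref{eq:reg} at once.

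\section{Conclusion}\label{sec:conclusion}

The regularity conditions of Ye et al.\ treat a density and its characteristic function alike, and inequality \eqref{eq:key} lets the proof do the same. Their main theorem then follows from Plancherel's identity and one tail estimate. Because the two errors are added rather than composed, the exponent improves to $\alpha/(\alpha+d)$, which is optimal for $d\ge2$.

\section{Appendix: Proof of the Lower Bound}\label{sec:appendix}

This section serves only Theorem~\ref{thm:lower}. We fix $d\ge2$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $\alpha$.

\subsection{A Function with Small Projections}

Let $\mu$ be the uniform probability measure on $\Sph$, and let $\mathcal H_n$ be the space of real homogeneous harmonic polynomials of degree $n$ on $\R^d$. We use three classical facts. See \cite[Chapter~IV]{sw} for the first two and \cite[Chapter~X]{zygmund} for the third.
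\begin{itemize}
\item \emph{Addition formula.} If $Y_1,\dots,Y_D$ is an orthonormal basis of $\mathcal H_n$ in $L^2(\mu)$, then $\sum_jY_j^2=D$ on $\Sph$.
\item \emph{Hecke's identity.} If $H\in\mathcal H_n$ and $v(x)=H(x)e^{-|x|^2/2}$, then $\hat v=(2\pi)^{d/2}i^nv$.
\item \emph{Bernstein's inequality.} A trigonometric polynomial $T$ of degree at most $n$ satisfies $\|T'\|_\infty\le n\|T\|_\infty$.
\end{itemize}
The first lemma is the standard random construction of Salem and Zygmund \cite{sz}, carried out on the sphere.

\begin{lemma}\label{lem:flat}
For $n\ge2$ there is $H\in\mathcal H_n$ with $\max_{\Sph}|H|=1$ and $\int|H|\dd\mu\gtrsim1/\sqrt{\log n}$.
\end{lemma}

\begin{proof}
Let $G=D^{-1/2}\sum_j\xi_jY_j$, where the $\xi_j$ are independent standard normal variables, and let $\|G\|_\infty=\max_{\Sph}|G|$. By the addition formula, $G(\beta)$ is standard normal for each $\beta\in\Sph$. Hence $\E\int|G|\dd\mu=\sqrt{2/\pi}$.

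On each great circle, $G$ is a trigonometric polynomial of degree at most $n$. By Bernstein's inequality, $\|G\|_\infty$ is at most twice the maximum of $|G|$ over a geodesic $\frac1{2n}$-net. Such a net can be chosen with $N\lesssim n^{d-1}$ points. The largest modulus of $N$ standard normal variables has mean at most $\sqrt{2\log(2N)}$, so $\E\|G\|_\infty\lesssim\sqrt{\log n}$.

For a small constant $c>0$, the variable $\int|G|\dd\mu-c\|G\|_\infty/\sqrt{\log n}$ therefore has positive mean. Choose an outcome where it is positive, and set $H=G/\|G\|_\infty$.
\end{proof}

\begin{lemma}\label{lem:U}
There is $A>0$, depending only on $d$, such that for every positive multiple $n$ of $4$ some real function $U$ on $\R^d$ satisfies $\int U=0$ and
\begin{enumerate}
\item[(a)] $|U(x)|\le2e^{-|x|^2/(8n)}$ for all $x$;
\item[(b)] $\int|\hat U(t)|\,|t|^\alpha\dd t\lesssim n^{(\alpha+d)/2}$;
\item[(c)] $\int|U|\gtrsim n^{d/2}/\sqrt{\log n}$;
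\item[(d)] for each $\beta\in\Sph$, the image of the signed measure $U(x)\dd x$ under $x\mapsto\beta^\top x$ has a density of $L^1$ norm at most $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth nonzero function $w:\R\to[0,1]$ supported in $[1,2]$. Let $Z$ be the norm of a standard Gaussian vector in $\R^n$. Its density on $(0,\infty)$ is $z^{n-1}e^{-z^2/2}/m$, where $m$ is the normalizing constant. We have $\E Z^d\asymp n^{d/2}$, $\E Z^{\alpha+d}\asymp n^{(\alpha+d)/2}$ and $\E e^{Z^2/(2n)}=(1-1/n)^{-n/2}\le2$.

Take $H$ from Lemma~\ref{lem:flat} and put $v(x)=H(x)e^{-|x|^2/2}$. Define $U$ by the first formula below. The second follows from Hecke's identity, since $i^n=1$:
\[
U(x)=\frac1m\int_1^2\sigma^{-d}v(x/\sigma)\,w(\sigma)\frac{\mathrm d\sigma}{\sigma},
\qquad
\hat U(t)=\frac{(2\pi)^{d/2}}m\int_1^2v(\sigma t)\,w(\sigma)\frac{\mathrm d\sigma}{\sigma}.
\]
In particular, $U(0)=0$ and $\int U=\hat U(0)=0$. For $r>0$ and $\beta\in\Sph$, the respective substitutions $z=r/\sigma$ and $z=r\sigma$ give
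\begin{equation}\label{eq:polar}
U(r\beta)=H(\beta)\,\E\big[(Z/r)^dw(r/Z)\big],
\qquad
\hat U(r\beta)=(2\pi)^{d/2}H(\beta)\,\E\big[w(Z/r)\big].
\end{equation}

(a) The factor $w(r/Z)$ vanishes unless $r/2\le Z\le r$. So $|U(x)|\le\Pbb(Z\ge|x|/2)$, and Markov's inequality for $e^{Z^2/(2n)}$ gives the claim.

(b) Likewise $|\hat U(t)|\le(2\pi)^{d/2}\,\Pbb(Z\ge|t|)$. Hence $\int|\hat U(t)|\,|t|^\alpha\dd t\lesssim\E Z^{\alpha+d}$.

(c) Integrating \eqref{eq:polar} in polar coordinates gives
\[
\int|U|=\mathrm{area}(\Sph)\int|H|\dd\mu\cdot\E Z^d\cdot\int_1^2w(\sigma)\frac{\mathrm d\sigma}{\sigma}\gtrsim\frac{n^{d/2}}{\sqrt{\log n}} .
\]

(d) The function $r\mapsto(2\pi)^{d/2}w(1/|r|)$, set to $0$ at $r=0$, is smooth and compactly supported. It is therefore the Fourier transform of a Schwartz function $k$ on $\R$, which does not depend on $n$. Since $H$ is even, \eqref{eq:polar} gives $\hat U(r\beta)=H(\beta)\,\E[\hat k(r/Z)]$ for all real $r$. The left side is the Fourier transform of the image measure. The right side is the Fourier transform of $z\mapsto H(\beta)\,\E[Zk(Zz)]$. This function is thus the density of the image measure, and its $L^1$ norm is at most $A:=\int|k|$.
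\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $n$ be a large multiple of $4$, and take $U$ and $A$ from Lemma~\ref{lem:U}. Write $\gamma_\tau$ for the density of $\mathcal N(0,\tau I_d)$. Set
\[
\eta=n^{-\alpha/2},\qquad
\lambda=\tfrac12\eta\,(8\pi n)^{-d/2},\qquad
\eps_n=\tfrac12\lambda A\asymp n^{-(\alpha+d)/2}.
\]

\paragraph{Densities.}
For the first class, let
\[
q=(1-\eta)\gamma_1+\eta\gamma_{4n},\qquad p=q+\lambda U .
\]
By (a), $|\lambda U|\le\eta\gamma_{4n}\le q$. Thus $0\le p\le2q$, and $p$ is a probability density. By (d), the projections of $p$ and $q$ in any direction are at distance at most $\eps_n$.

For the second class, let
\[
q'=\gamma_1,\qquad p'=(1-\kappa)\gamma_1+\kappa\gamma_2,\qquad
\kappa=\frac{\eps_n}{\rho(\mathcal N(0,1),\mathcal N(0,2))}.
\]
For large $n$ we have $\kappa\le1$. The projections of $p'$ and $q'$ in any direction are at distance exactly $\eps_n$.

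All four densities lie in $L^2$ and satisfy \eqref{eq:reg} with constants independent of $n$. This is clear for $p'$ and $q'$. For $p$ and $q$, the first condition follows from $p\le2q$ and $\int q\,|x|^\alpha\lesssim1+\eta n^{\alpha/2}=2$. The second follows from $0\le\hat q(t)\le e^{-|t|^2/2}$ and from (b), since $\lambda\asymp n^{-(\alpha+d)/2}$.

\paragraph{Domains.}
Let the input space be $\R^d$, let $h$ be the identity, and let $\Phi$ consist of the linear functions. Identify a domain with its pair of class-conditional densities, and put
\[
\Eava=\{q\}\times\{q',p'\},\qquad\Eall=\{q,p\}\times\{q',p'\}.
\]
Total variation is unchanged by rescaling, so every nonzero $\phi\in\Phi$ has $\Vcal(\phi,\Eava)=\Vcal(\phi,\Eall)=\eps_n$. Both variations vanish for $\phi=0$. Hence $\Vsup(h,\Eava)=\eps_n$, and the problem is $(s,\delta)$-learnable for $s(x)=x$ and every $\delta\ge0$.

\paragraph{Classifier.}
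Let $g_n$ predict the second class on $\{p>q\}$ and the first class elsewhere. Replacing $q$ by $p$ raises the error on the first class by $\rho(p,q)$. The choices for the second class are the same in $\Eava$ and in $\Eall$. Each class has probability $\frac12$, so by (c),
\[
\err(f_n)=\frac12\rho(p,q)=\frac\lambda4\int|U|
\gtrsim\frac{n^{-\alpha/2}}{\sqrt{\log n}}
\asymp\frac{\eps_n^{\alpha/(\alpha+d)}}{\sqrt{\log(1/\eps_n)}} .
\]
This proves Theorem~\ref{thm:lower}. \qed

\end{document}
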